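# EXACT FINITE-MEMORY LAWS FOR GAUSSIAN PREDICTION FROM NOISY OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictor with bounded memory must repeatedly compress information that it has already compressed. For a fully observed Gauss–Markov state this costs nothing: the main theorem of *Predictive Memory Complexity* (Anonymous, 2027) reduces the problem to one quantization. What is the exact law when the state is observed in noise? (i) For $d$ independent coordinates sharing $db$ bits, Theorem 1 identifies the optimal risk with the root of a modified Riccati equation. The lower bound holds for every finite-state predictor and every $d$, and is attained as $d\to\infty$. The law holds for every model above an explicit rate, and at all rates when the noise is small or the correlation is at most $1/3$. Proposition 1 shows that some restriction is necessary. (ii) Theorem 2 gives the exact law for matrix dynamics at all sufficiently large rates. (iii) In fixed dimension, Theorem 3 gives the sharp asymptotic constant. For a scalar state, recursion multiplies the quantization error by $1/(1-f^2)$, where $f$ is the pole of the Kalman filter.

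## 1 INTRODUCTION

Persistent memory is the data-dependent state that a predictor carries between observations. Anonymous (2027) determined its value for the stationary Gaussian source $X_{t+1}=aX_t+\eta_t$, with innovation variance $q$ and variance $v$. When $X_t$ is observed exactly, the best $B$-bit risk is
$$R_B^\star=q+a^2D_{2^B}(v),\tag{1}$$
where $D_K(v)$ is the optimal $K$-point distortion of $\mathcal N(0,v)$.

The predictor attaining (1) discards its memory at every step. With observation noise, the old state remains useful, and each rounding error enters later updates. The predictor also influences the distribution of the next quantity it must store. It might accept a larger error now to make that quantity easier to compress. An exact converse has to exclude every such strategy.

We obtain three results.

1). Theorem 1 gives an exact finite-rate law under observation noise, in the limit of many coordinates.

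2). Theorem 2 extends it to coupled, anisotropic dynamics.

3). Theorem 3 keeps the dimension fixed and determines the excess risk up to a factor $1+o(1)$.

The finite-rate converse rests on one comparison. The next estimate can be easier to compress than a Gaussian only if earlier rounding errors were non-Gaussian, and those errors wasted rate. Under our conditions, the waste is at least the gain.

## 2 Related Work

**Causal coding.** Real-time coding (Witsenhausen, 1979) and its partially observed Gaussian versions (Kostina & Hassibi, 2019) limit the bits sent per step. The receiver may keep everything it has received, so recompression does not arise.

**Cascade coding.** A finite-state predictor, unrolled in time, is a chain of relays. Cuff et al. (2009) studied one Gaussian relay and compared forwarding with recompression; their bounds leave a gap. The closest earlier work is Yang et al. (2017). For sums of independent Gaussian sources on a tree, they showed that distortions accumulate, and obtained rate bounds differing by $O(\sqrt D)$ at distortion $D$. We use their idea of bounding a divergence by a mean-square distance after Gaussian smoothing. We apply it to the error's *deviation from a Gaussian*, and charge that deviation to wasted rate. This removes the gap in our setting, where the observations are also dependent.

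**Finite-state prediction.** Feng & Meng (2026) determine the order of memory for two-state hidden Markov models. Song (2026) determines the order of linear state dimension under long memory. Alvarez (2026) finds a finite-bit error exponent for one regression update. These results concern orders and exponents. The Gramian in Theorem 3 appears in the roundoff analysis of linear filters (Mullis & Roberts, 1976); here it governs all finite-state machines. Charging streaming error to individual updates is also the strategy of Braverman et al. (2020).

**Information inequalities.** We use Talagrand's (1996) transport inequality, which Polyanskiy & Wu (2016) applied to network converses. We also use an entropy bound for conditional means due to Atalik et al. (2022). Lemma 1 is a shifted-divergence argument in the style of Altschuler & Chewi (2023).

## 3 Predictive Memory Under Noise: Problem Formulation

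### 3.1 What Risk Can a Given Number of Persistent Bits Attain?

Consider the stationary system
$$X_{t+1}=AX_t+\eta_t,\qquad Y_t=X_t+N_t\tag{2}$$
in $\mathbb R^n$. The matrix $A$ is invertible with spectral radius below one. The noises are independent, white and Gaussian, with covariances $Q,\Sigma\succ0$. Let $V$ be the covariance of $X_t$. For $n=1$ we write $a,q,r,v$ for $A,Q,\Sigma,V$.

A predictor observes $d$ independent copies of (2), arranged as the columns of $n\times d$ matrices. As in Anonymous (2027), it starts from a fixed state, updates
$$S_t=U_t(S_{t-1},Y_t,\omega_t),\qquad S_t\in\mathcal S,\qquad|\mathcal S|\le2^{db},$$
and outputs $g_t(S_t)$. The $\omega_t$ are fresh randomness. The maps are arbitrary and may depend on time. The optimal risk per copy is
$$R_d^\star(b)=\inf\ \limsup_{\tau\to\infty}\frac1{\tau d}\sum_{t<\tau}\mathbb E|X_{t+1}-g_t(S_t)|^2 .$$
Equation (1) is the case $n=d=1$, $r=0$.

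### 3.2 What Would a Single Quantization Cost?

For $P\succ0$, put
$$\Gamma=P(P+\Sigma)^{-1},\qquad P^+=P-\Gamma P .$$
The Kalman predictor has error covariance $P_\infty$, the positive definite solution of $P=Q+AP^+A^\top$. Its gain is $\Gamma_\infty$, and $F=A(I-\Gamma_\infty)$ is stable. In the scalar case $F$ equals $f=ar/(P_\infty+r)$.

Quantizing the Kalman prediction once gives the scalar lower bound
$$R_d^\star(b)\ge P_\infty+(v-P_\infty)4^{-b}.\tag{3}$$
This is the Gaussian analogue of the converse that Anonymous (2027) gives under partial observation.

## 4 Theory

### 4.1 Finite-Rate Predictive Memory

Let $n=1$, and let $P(b)$ be the unique positive solution of
$$P=q+a^2\left[4^{-b}v+(1-4^{-b})\frac{Pr}{P+r}\right].\tag{4}$$
The right side is a contraction in $P\ge0$.

**Theorem 1 (Exact finite-memory law under noise).** Let $b\ge0$, and suppose that
$$\text{(a)}\quad P(b)-P_\infty\le\frac{P(b)^2}{8(P(b)+r)}\qquad\text{or}\qquad\text{(b)}\quad r\le\frac{(1-a^2)^2q}{70}.$$
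Then
$$R_d^\star(b)\ge P(b)\quad\text{for every }d,\qquad\lim_{d\to\infty}R_d^\star(b)=P(b).$$

The limit is attained by a linear update followed by vector quantization. No nonlinear, randomized or time-varying use of memory does better. In this range, risk $P$ requires asymptotically
$$b=\frac12\log_2\frac{a^2(v-P^+)}{P-q-a^2P^+}$$
bits per coordinate. At $r=0$ this becomes $\frac12\log_2\frac{a^2v}{P-q}$, the leading term found by Anonymous (2027).

**Corollary 1 (Explicit ranges).** If $|a|\le1/3$, the law holds at every rate and noise level. For arbitrary parameters, it holds whenever
$$4^b\ge\frac{8a^2}{(1-a^2)(1-f^2)}.$$

Subtracting the Kalman equation from (4) gives
$$P(b)-P_\infty=\frac{(v-P_\infty)4^{-b}}{1-(1-4^{-b})ff_b},\qquad f_b=\frac{ar}{P(b)+r}.\tag{5}$$
The numerator is the cost of one quantization. The denominator is the exact effect of recursion.

**Proposition 1 (A restriction is necessary).** If $2a^2r^2>(v+r)^2$, then $\limsup_dR_d^\star(b)<P(b)$ for all sufficiently small $b>0$.

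### 4.2 Multivariate Predictive Memory

For general $n$, the predictor must also choose the shape of its rounding error. Define
$$W=V-P^+,\qquad\Xi=A^{-1}(P-Q)A^{-\top}-P^+ .\tag{6}$$
These are the covariances of the estimate being stored and of its rounding error. Let
$$\Pi(b)=\min\{\operatorname{tr}P:\ P\succ0,\ \ 0\prec\Xi\preceq W,\ \ \det W\le4^b\det\Xi\}.$$

**Theorem 2 (Exact multivariate law).** For every system (2) there is a finite $b_0$ such that, for all $b\ge b_0$,
$$R_d^\star(b)\ge\Pi(b)\quad\text{for every }d,\qquad\lim_{d\to\infty}R_d^\star(b)=\Pi(b).$$

### 4.3 Fixed-Dimension Predictive Memory

Let $H=\sum_{j\ge0}(F^j)^\top F^j$. Let $\mathcal D_K$ be the optimal $K$-point distortion of $\mathcal N(0,V-P_\infty)$ under the squared norm $|x|_H^2=x^\top Hx$.

**Theorem 3 (Memory reduces to quantization in the Gramian norm).** As $B\to\infty$,
$$R_1^\star(B)=\operatorname{tr}P_\infty+(1+o(1))\,\mathcal D_{2^B}.$$
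A deterministic time-homogeneous predictor attains this. For $n=1$,
$$R_1^\star(B)-P_\infty\sim\frac{D_{2^B}(v-P_\infty)}{1-f^2}\sim\frac{\sqrt3\,\pi}2\cdot\frac{v-P_\infty}{1-f^2}\,4^{-B}.$$

Any fixed number of copies is covered by enlarging $n$. At $r=0$ we have $f=0$ and $v-P_\infty=a^2v$, which returns the expression in (1).

## 5 Implications for Continual World Models

Maintaining a belief costs more than describing it once. At high accuracy, the extra cost is $\frac12\log_2\frac1{1-f^2}$ bits per coordinate. It is unbounded over slowly varying states observed through weak sensors.

For $a=0.9$ and $q=r=1$, Corollary 1 applies from $2.65$ bits per coordinate. At three bits, the limiting excess risk is about $0.068$, while (3) gives $0.059$. For $a=0.99$, $q=1$ and $r=100$, one quantization underestimates the high-rate excess by a factor of about $5.5$.

## 6 Conclusion

Exact memory laws survive observation noise once recompression is accounted for. Two cases remain open here. One is the low-rate regime outside our conditions, whose constants are not optimized. The other is a sensor that measures only some directions of the state. We also do not claim an exact formula when both the dimension and the budget are finite.

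## AI USE STATEMENT

This paper and its proofs were produced by an AI system.

## REPRODUCIBILITY STATEMENT

The appendices prove all results. The numerical examples follow from (4).

## REFERENCES

J. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. Preprint, 2023.

R. J. Alvarez. Prediction is not a sufficient memory state. arXiv:2610.13881, 2026.

Anonymous. Predictive memory complexity: Persistent-state requirements for continual prediction. Submitted to ICLR, 2027.

A. Atalik, A. Köse, and M. Gastpar. Differential entropy of the conditional expectation under additive Gaussian noise. *IEEE Trans. Signal Process.*, 2022.

M. Braverman, S. Garg, and D. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.

P. Cuff, H.-I Su, and A. El Gamal. Cascade multiterminal source coding. *ISIT*, 2009.

P. Feng and C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.

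S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

V. Kostina and B. Hassibi. Rate-cost tradeoffs in control. *IEEE Trans. Autom. Control*, 2019.

C. Mullis and R. Roberts. Synthesis of minimum roundoff noise fixed point digital filters. *IEEE Trans. Circuits Syst.*, 1976.

Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*, 2016.

D. Sakrison. A geometric treatment of the source encoding of a Gaussian random variable. *IEEE Trans. Inf. Theory*, 1968.

Y. Song. The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

H. Witsenhausen. On the structure of real-time source coders. *Bell Syst. Tech. J.*, 1979.

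Y. Yang, P. Grover, and S. Kar. Rate distortion for lossy in-network linear function computation and consensus. *IEEE Trans. Inf. Theory*, 2017.

## A A Converse for Recursive Memory

### A.1 Conventions and a Comparison Lemma

For a random $n\times d$ matrix $x$, write
$$\langle x\rangle=d^{-1}\mathbb E\,xx^\top,\qquad\|x\|_C^2=\operatorname{tr}C\langle x\rangle,\qquad\|x\|=\|x\|_I.$$
Let $\gamma_C$ be the law with independent $\mathcal N(0,C)$ columns. All entropies $\mathsf h$ and Kullback–Leibler divergences are in nats and **multiplied by $2/d$**. The expected divergence of $\mathrm{Law}(x\mid\mathcal A)$ from $\gamma_C$ is
$$\mathsf{kl}_C(x\mid\mathcal A)=\ln\det(2\pi eC)+\operatorname{tr}C^{-1}(\langle x\rangle-C)-\mathsf h(x\mid\mathcal A).\tag{7}$$

We use two standard facts.

**(T)** By Talagrand's inequality, applied conditionally, there is $x^*\sim\gamma_C$ independent of $\mathcal A$ with $\|x-x^*\|^2_{C^{-1}}\le\mathsf{kl}_C(x\mid\mathcal A)$. We always generate $x^*$ from $(x,\mathcal A)$ and fresh randomness. In particular, $\|\mathbb E[x\mid\mathcal A]\|^2_{C^{-1}}\le\mathsf{kl}_C(x\mid\mathcal A)$.

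**(S)** If $z\sim\gamma_C$ is independent of $(\mathcal A,u)$, convexity gives $\mathsf{kl}_C(z+u\mid\mathcal A)\le\|u\|^2_{C^{-1}}$.

**Lemma 1 (Comparison after smoothing).** Let $0\prec C_1\preceq\theta C$ with $0<\theta<1$, and put $C_2=C-C_1$. Let $x\sim\gamma_{C_1}$ be independent of $\mathcal A$, and let $z\sim\gamma_{C_2}$ be independent of $(\mathcal A,x,u)$. For any $g$, the expected divergence of $\mathrm{Law}(g\mid\mathcal A)$ from $\mathrm{Law}(x+u+z\mid\mathcal A)$ is at most
$$\frac{\big(\sqrt{\mathsf{kl}_C(g\mid\mathcal A)}+\|u\|_{C^{-1}}\big)^2}{1-\theta}.$$

*Proof.* Split $g=g_1+g_2$ using the conditional law of a $\gamma_{C_1}\otimes\gamma_{C_2}$ pair given its sum. The chain rule gives $\mathsf{kl}_C(g\mid\mathcal A)=k_1+k_2$, where
$$k_1=\mathsf{kl}_{C_1}(g_1\mid\mathcal A),\qquad k_2=\mathsf{kl}_{C_2}(g_2\mid\mathcal A,g_1).$$
Only conditional laws given $\mathcal A$ matter. We may therefore generate $x$ from $(g_1,\mathcal A)$ by (T), and then draw $u$ from its conditional law given $(x,\mathcal A)$.

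Put $y=g_1-x-u$, so that $g=(x+u)+(g_2+y)$. By data processing, (7) and the mean bound in (T), the divergence is at most
$$\mathsf{kl}_{C_2}(g_2+y\mid\mathcal A,g_1,x,u)\le\big(\sqrt{k_2}+\|y\|_{C_2^{-1}}\big)^2.$$
Also $\sqrt{1-\theta}\,\|y\|_{C_2^{-1}}\le\sqrt{\theta k_1}+\|u\|_{C^{-1}}$. Finally, $\sqrt{(1-\theta)k_2}+\sqrt{\theta k_1}\le\sqrt{k_1+k_2}$. □

### A.2 One Update

Fix a reference covariance $P\succ0$ with $0\prec\Xi\preceq W$ and $\det W=4^b\det\Xi$. Monotonicity of the Riccati map gives
$$P_\infty+A\Xi A^\top\preceq P\preceq V.\tag{8}$$
Define
$$\Delta=P-P_\infty,\qquad\Theta=P-P^+=\Gamma P,\qquad G=(A\Xi A^\top)^{-1},$$
$$L=\Delta(P+\Sigma)^{-1},\qquad\widetilde\Delta=\Delta-L\Delta.$$
From $I-\Gamma=\Sigma(P+\Sigma)^{-1}$ and $P^+=\Sigma-\Sigma(P+\Sigma)^{-1}\Sigma$ we obtain
$$I-\Gamma=(I-\Gamma_\infty)(I-L),\qquad F\widetilde\Delta F^\top+A\Xi A^\top=\Delta.\tag{9}$$

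Fix any predictor and a time $t$. Write $X=X_t$, $Y=Y_t$, $S=S_{t-1}$ and $S'=S_t$. The full-history estimates are
$$M=\mathbb E[X\mid Y_{<t}],\qquad M^+=\mathbb E[X\mid Y_{\le t}].$$
The estimates available to the predictor are
$$m=\mathbb E[X\mid S],\qquad T=\mathbb E[X\mid S,Y],\qquad\widehat X=\mathbb E[X\mid S']=\mathbb E[T\mid S'].$$
Put
$$\nu=Y-m,\qquad\delta=T-m-\Gamma\nu,\qquad\zeta=T-\widehat X.$$
Thus $\delta$ is the departure from the reference linear update, and $\zeta$ is the rounding error.

Let $E_t=\langle X-m\rangle-P$ and $E_t^+=\langle X-T\rangle-P^+$. Orthogonality of conditional expectations gives
$$E_t^+=(I-\Gamma)E_t(I-\Gamma)^\top-\langle\delta\rangle,\qquad E_{t+1}=A\big(E_t^++\langle\zeta\rangle-\Xi\big)A^\top.\tag{10}$$

Decompose the accumulated error as
$$M-m=e^*+u,\qquad e^*\sim\gamma_\Delta\text{ independent of }S,$$
choosing the coupling that minimizes $\|u\|_G$. Call the minimum $w_t$. We generate $e^*$ from $(M,S)$ and fresh randomness. Finally, set
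$$\epsilon_t=\mathsf{kl}_\Xi(\zeta\mid S'),\qquad\kappa_t=\mathsf{kl}_W(T).$$

**Lemma 2 (Accumulated deviation).** There is a random matrix $c$ such that $\|c\|_{\widetilde\Delta^{-1}}\le\|u\|_{(P_\infty+\Sigma)^{-1}}$ and
$$w_{t+1}^2+\|\delta\|^2_{\Xi^{-1}}\le\|F(u+c)\|_G^2+\epsilon_t.$$

*Proof.* The innovation $\iota=Y-M\sim\gamma_{P_\infty+\Sigma}$ is independent of $(S,e^*,u)$, and $\nu=e^*+u+\iota$. Compare the law of $(S,e^*,\nu)$ with that of $(S,e^*,e^*+\iota)$. Under the latter law, $e^*-L\nu$ has law $\gamma_{\widetilde\Delta}$ and is independent of $(S,\nu)$. By (S) and the chain rule,
$$\mathsf{kl}_{\widetilde\Delta}(e^*-L\nu\mid S,Y)\le\|u\|^2_{(P_\infty+\Sigma)^{-1}}.$$
By (T), $e^*-L\nu=\tilde e+c$, where $\tilde e\sim\gamma_{\widetilde\Delta}$ is independent of $(S,Y)$ and $c$ satisfies the stated bound.

Since $M^+=M+\Gamma_\infty\iota$, (9) gives
$$M^+-m-\Gamma\nu=(I-\Gamma_\infty)(\tilde e+u+c).\tag{11}$$
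The left side has conditional mean $\delta$ given $(S,Y)$. Hence $u^+=(I-\Gamma_\infty)(u+c)-\delta$ has conditional mean zero, and
$$\|u^+\|^2_{\Xi^{-1}}+\|\delta\|^2_{\Xi^{-1}}=\|F(u+c)\|_G^2.$$

By (T), choose $\zeta^*\sim\gamma_\Xi$ independent of $S'$ with $\|\zeta-\zeta^*\|^2_{\Xi^{-1}}\le\epsilon_t$. Given $(S,Y)$, the pair $(S',\zeta^*)$ is independent of $(\tilde e,u^+)$. Consequently $\tilde e,\zeta^*,S'$ are mutually independent, and $u^+$ is uncorrelated with $\zeta-\zeta^*$.

The next accumulated error is
$$A(M^+-\widehat X)=(F\tilde e+A\zeta^*)+A(u^++\zeta-\zeta^*).$$
By (9), the first bracket has law $\gamma_\Delta$, and it is independent of $S'$. Therefore $w_{t+1}^2\le\|u^+\|^2_{\Xi^{-1}}+\epsilon_t$. □

**Lemma 3 (The updated estimate).** Put
$$\alpha=\mathsf{kl}_P(X-m\mid S),\qquad\alpha^+=\mathsf{kl}_{P^+}(X-m-\Gamma\nu\mid S,Y).$$
Then
$$\|\delta\|^2_{(P^+)^{-1}}\le\alpha^+\le\alpha\le\|u\|^2_{P_\infty^{-1}},\qquad\mathsf{kl}_\Theta(T-m\mid S)\le\alpha+\alpha^++\|\delta\|^2_{\Theta^{-1}}.\tag{12}$$
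If $\Delta\preceq\theta\Theta$ with $\theta<1$, then also
$$\kappa_t\le\frac2{1-\theta}\Big(\mathsf{kl}_\Theta(T-m\mid S)+\|u\|^2_{\Theta^{-1}}\Big).\tag{13}$$

*Proof.* We have $X-m=e^*+u+(X-M)$, where $X-M\sim\gamma_{P_\infty}$ is independent of $(S,e^*,u)$. So (S) bounds $\alpha$.

The linear bijection $(X-m,N_t)\mapsto(\nu,X-m-\Gamma\nu)$ sends $\gamma_P\otimes\gamma_\Sigma$ to $\gamma_{P+\Sigma}\otimes\gamma_{P^+}$. Hence
$$\alpha=\mathsf{kl}_{P+\Sigma}(\nu\mid S)+\alpha^+.\tag{14}$$
The mean bound in (T) completes the first chain in (12).

Next we derive the conditional form of the inequality of Atalik et al. (2022):
$$\mathsf h(T\mid S)\ge2\mathsf h(X\mid S)-\mathsf h(Y\mid S).\tag{15}$$
Given $S$, the estimate $T$ is the gradient of a strictly convex log-partition function of $\Sigma^{-1}Y$. Its Hessian is the $nd\times nd$ posterior covariance of $X$. Thus $Y\mapsto T$ is smooth and injective. Change of variables and the Gaussian maximum-entropy bound give
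$$\mathsf h(T\mid S)\ge\mathsf h(Y\mid S)+2\mathsf h(X\mid S,Y)-2\mathsf h(N_t).$$
This is (15), because $\mathsf h(X\mid S,Y)=\mathsf h(X\mid S)+\mathsf h(N_t)-\mathsf h(Y\mid S)$.

Convert (15) to divergences by (7), using $\langle T-m\rangle-\Theta=E_t-E_t^+$. The constants cancel because $\det\Theta=(\det P)^2/\det(P+\Sigma)$. The terms in $E_t$ cancel because
$$\Theta^{-1}-(I-\Gamma)^\top\Theta^{-1}(I-\Gamma)=2P^{-1}-(P+\Sigma)^{-1}.$$
What remains is
$$\mathsf{kl}_\Theta(T-m\mid S)\le2\alpha-\mathsf{kl}_{P+\Sigma}(\nu\mid S)+\|\delta\|^2_{\Theta^{-1}}.$$
Now (14) gives (12).

For (13), take an independent $z\sim\gamma_{\Theta-\Delta}$. The variable $m+e^*+u+z=M+z$ has exactly the law $\gamma_W$. Apply Lemma 1 to $g=T-m$ given $S$, then add $m$ and discard $S$. □

### A.3 Summing Over Time

Define
$$\Lambda=G-(I-\Gamma)^\top(\Xi^{-1}-W^{-1})(I-\Gamma).$$

**Lemma 4 (Converse criterion).** Suppose that $\Lambda=\lambda I$ with $\lambda>0$, and that at every time
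$$\kappa_t\le\|u\|_G^2-\|F(u+c)\|_G^2.\tag{16}$$
Then the predictor's long-run risk is at least $\operatorname{tr}P$.

*Proof.* Since $S'$ takes at most $2^{db}$ values,
$$\mathsf h(T)-\mathsf h(\zeta\mid S')\le b\ln4=\ln(\det W/\det\Xi).$$
Both entropies are finite because $\kappa_t$ is finite. Using (7) and $\langle T\rangle=W-E_t^+$, we get
$$\operatorname{tr}\Xi^{-1}(\langle\zeta\rangle-\Xi)+\operatorname{tr}W^{-1}E_t^+\ge\epsilon_t-\kappa_t.$$
Substitute (10) and drop the term $-\|\delta\|^2_{W^{-1}}$ on the left:
$$\operatorname{tr}G(E_{t+1}-E_t)+\operatorname{tr}\Lambda E_t\ge\epsilon_t-\|\delta\|^2_{\Xi^{-1}}-\kappa_t.$$
Put $\Psi_t=\operatorname{tr}GE_t-w_t^2$. Lemma 2 and (16) give
$$\lambda\operatorname{tr}E_t+\Psi_{t+1}-\Psi_t\ge0.$$
The sequence $\Psi_t$ is bounded, since $\langle X-m\rangle$ and $\langle M-m\rangle$ are at most $V$. Hence the time averages of $\operatorname{tr}E_t$ have nonnegative lower limit. The risk at time $t$ is at least $\operatorname{tr}(P+E_{t+1})$. □

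## B Proofs for Finite-Rate Predictive Memory

### B.1 Achievability

We use spherical random codes (Sakrison, 1968), and allow general $n$ for later use.

Suppose $x\in\mathbb R^d$ satisfies $|x|^2/d\to s$ in probability, and let $0<\xi\le s$. Draw $\lfloor(s/\xi)^{d/2}\rfloor$ independent uniform points on the sphere of radius $\sqrt{d(s-\xi)}$. Let $\hat x$ be the point closest to $x$. A cap of cosine $\beta$ has measure $(1-\beta^2)^{d/2+o(d)}$, so the cosine between $x$ and $\hat x$ tends to $\sqrt{1-\xi/s}$. Rotational invariance then gives
$$d^{-1}y^\top\big(\hat x-(1-\xi/s)x\big)\to0$$
for every $y$ independent of the codebook with $|y|^2/d$ bounded in probability.

Start from $m_0=0$ and $P_0=V$. Suppose $m_tm_t^\top/d$ and $m_tX_t^\top/d$ both tend to $V-P_t$. Form
$$T_t=m_t+P_t(P_t+\Sigma)^{-1}(Y_t-m_t).$$
The corresponding limits for $T_t$ both equal $W_t=V-P_t^+$.

Choose $0\prec\Xi_t\preceq W_t$. In a basis diagonalizing both forms, quantize each row of $T_t$ with a fresh codebook. Store the result $\widehat X_t$ and output $m_{t+1}=A\widehat X_t$. This uses at most $(\det W_t/\det\Xi_t)^{d/2}$ states. The induction continues with
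$$P_{t+1}=Q+A(P_t^++\Xi_t)A^\top.\tag{17}$$
The quantity $|m_{t+1}|^2/d$ is bounded, so the expected loss per copy tends to $\operatorname{tr}P_{t+1}$.

For a horizon $\tau$, fix codebooks that do at least as well as the average, and restart every $\tau$ steps. If every step fits the budget and $P_t\to P$, letting $d\to\infty$ and then $\tau\to\infty$ gives $\limsup_dR_d^\star(b)\le\operatorname{tr}P$.

For $n=1$, take $\Xi_t=4^{-b}W_t$. Then (17) iterates the contraction (4). This proves the upper bound in Theorem 1 for all parameters.

### B.2 The Converse Under Condition (a)

Take $P=P(b)$, so that $\Xi=4^{-b}W$. Write $k=\Gamma\in(0,1)$. Since $|a|<1$, we have $\Lambda>0$. It remains to check (16).

Put $\theta=\Delta/\Theta\le1/8$ and $s=\sqrt\theta<0.36$. Then
$$L=k^2s^2,\qquad P_\infty=P(1-\theta k),\qquad P^+/\Theta=(1-k)/k.$$
By (12),
$$\mathsf{kl}_\Theta(T-m\mid S)\le\frac{1+k}{1-\theta k}\cdot\frac{\|u\|^2}\Theta.$$
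So (13) gives
$$\kappa_t\le\frac{2\theta}{1-\theta}\Big(1+\frac{1+k}{1-\theta k}\Big)\frac{\|u\|^2}\Delta\le\frac27\Big(2+\frac97k\Big)\frac{\|u\|^2}\Delta.\tag{18}$$

Lemma 2 gives $\|c\|\le ks\|u\|$, and (9) gives $G^{-1}=\Delta(1-f^2(1-L))$. The right side of (16) is therefore at least $\|u\|^2/\Delta$ times
$$\frac{1-f^2(1+ks)^2}{1-f^2(1-k^2s^2)}.$$
This ratio decreases in $f^2$, and $|f|\le(1-k)/(1-k^2s^2)$ by (9). It is thus at least
$$\frac{1-(1-k)^2/(1-ks)^2}{1-(1-k)^2}=\frac{(1-s)(2-k-ks)}{(1-ks)^2(2-k)}\ge\frac{1-s}{1-ks}\ge\frac{0.64}{1-0.36k}.$$
Finally, $(2+\frac97k)(1-0.36k)<2.18<\frac72\cdot0.64$ for all $k$. Comparison with (18) proves (16). □

### B.3 The Converse Under Condition (b)

Here $rv^2/q^3\le1/70$, $r\le q/70$ and $q\le P_\infty\le P\le v$. We need a bound on $\kappa_t$ that vanishes with $r$. We first compare with a noisier auxiliary sensor. Below, the *reference law* is the Gaussian law obtained when $m\sim\gamma_{v-P}$ and $X-m\sim\gamma_P$ are independent and $\delta=0$.

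**Step 1 (auxiliary sensor).** Let $r_1=q/2$ and $k_1=P/(P+r_1)$. With a fresh $N'\sim\gamma_{r_1}$, put
$$T_1=m+k_1(X-m+N').$$
Identity (14), for this sensor, bounds both $\mathsf{kl}_{k_1P}(T_1-m\mid S)$ and $\mathsf{kl}_{P-k_1P}(X-T_1\mid S,T_1)$ by $\alpha\le\|u\|^2/q$.

Since $k_1P-\Delta\ge q/2$, Lemma 1 applies as in the proof of (13). It bounds the divergence of $T_1$ from its reference law by
$$\frac2q\big(\sqrt{v/q}+1\big)^2\|u\|^2\le\frac{8v}{q^2}\|u\|^2.$$
By the chain rule, the divergence of $(X,T_1)$ is at most $9v\|u\|^2/q^2$.

Write $T_1=k_1X+(1-k_1)(m+x)$, where $x=(P/r_1)N'\sim\gamma_{P^2/r_1}$. Under the reference law, the conditional variance of $m+x$ given $X$ is at most $P+2P^2/q\le3P^2/q$. Apply (T) conditionally on $X$. It gives $u_1$ such that $(X,m+x+u_1)$ has exactly the reference law of $(X,m+x)$, and
$$\|u_1\|^2\le27P^2v\|u\|^2/q^3.$$

**Step 2 (actual sensor).** Define $g$ by $T=kX+(1-k)(m+g)$. Its reference law is $\gamma_{P^2/r}$. Given $S$, apply the chain rule to the linearly equivalent pairs $(X-m,g)$ and $(T-m,X-T)$:
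$$\alpha+\mathsf{kl}_{P^2/r}(g\mid S,X)=\mathsf{kl}_\Theta(T-m\mid S)+\alpha^+-\|\delta\|^2/P^+.$$
Since $P^+\le\Theta$, (12) yields $\mathsf{kl}_{P^2/r}(g\mid S,X)\le2\alpha^+$.

The error $X-M^+\sim\gamma_{P_\infty^+}$ is independent of $(S,Y,\tilde e,u,c)$. By (11), (S) and $\|c\|\le\|u\|$,
$$\alpha^+\le\frac{4(1-\Gamma_\infty)^2}{P_\infty^+}\|u\|^2\le\frac{4r}{q^2}\|u\|^2.$$

**Step 3 (combine).** Apply Lemma 1 to $g,x,u_1$, with $\mathcal A=(S,X)$, $C=P^2/r$ and $\theta=2r/q$. The comparison variable $kX+(1-k)(m+x+u_1+z)$ has law $\gamma_W$. Hence
$$\kappa_t\le\frac{(\sqrt8+\sqrt{27})^2}{1-2r/q}\cdot\frac{rv}{q^3}\|u\|^2\le\frac{65}{68}\cdot\frac{\|u\|^2}v.$$
Because $G\ge1/v$ and $|f|\le1/70$, the right side of (16) is at least $(1-4/4900)\|u\|^2/v$. This proves (16) and completes Theorem 1. □

### B.4 Proofs of Corollary 1 and Proposition 1

The stationary variance of the Kalman prediction is
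$$v-P_\infty=\frac{a^2}{1-a^2}\cdot\frac{P_\infty^2}{P_\infty+r}\le\frac{a^2}{1-a^2}\,\Theta.$$
By (5) and (8), $\Delta\le(v-P_\infty)\min\{1,4^{-b}/(1-f^2)\}$. Either hypothesis of Corollary 1 therefore implies condition (a).

For Proposition 1, put $x=b\ln4$. Equation (4) reads $v-P=a^2(1-e^{-x})(v-P^+)$. Expanding at $x=0$ gives
$$v-P(b)=\frac{a^2v^2}{v+r}\left[x+\Big(\frac{a^2r^2}{(v+r)^2}-\frac12\Big)x^2+O(x^3)\right].$$
Under the hypothesis, $\frac12(v+P(2b))<P(b)$ for small $b>0$. By Section B.1, the left side is attained asymptotically by spending all the memory on half the coordinates. □

## C Proofs for Multivariate Predictive Memory

By (8), feasible matrices satisfy $W\succeq V-V^+\succ0$. The determinant constraint then makes the feasible set compact. Let $P$ be a minimizer.

For each small $\varepsilon>0$, the Riccati solution with process noise $Q+\varepsilon AA^\top$ is feasible for large $b$. These solutions tend to $P_\infty$ as $\varepsilon\to0$. By (8), therefore, $P\to P_\infty$, $\Xi\to0$ and $\|G\|_{\rm op}\to\infty$ as $b\to\infty$.

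For large $b$ we have $0\prec\Xi\prec W$. The determinant constraint is thus active, since otherwise the trace could be lowered. Differentiating (6), with $dP^+=(I-\Gamma)\,dP\,(I-\Gamma)^\top$, shows that the gradient of $\ln(\det W/\det\Xi)$ is $-\Lambda$. Moreover,
$$\Lambda=G-F^\top GF+o(\|G\|_{\rm op}).$$
The map $G\mapsto G-F^\top GF$ is invertible because $F$ is stable. Hence $\|\Lambda\|_{\rm op}\asymp\|G\|_{\rm op}$, and in particular $\Lambda\ne0$. The Karush–Kuhn–Tucker condition gives $\Lambda=\lambda I$ with $\lambda>0$, and $\lambda\to\infty$.

Since $\Delta\to0$, Lemmas 2 and 3 give $\|c\|=o(1)\|u\|$ and $\kappa_t=O(1)\|u\|^2$. These estimates are uniform in $d$, $t$ and the predictor. The right side of (16) is at least $(1-o(1))\lambda\|u\|^2$. So Lemma 4 applies for all large $b$.

For achievability, take $b$ so large that $\Xi\preceq V-V^+$, and use $\Xi_t=\Xi$ in (17). This Riccati iteration decreases from $V$ to its unique positive definite fixed point $P$. Hence $\Xi\preceq W_t\preceq W$, and every step fits the budget. □

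## D Proofs for Fixed-Dimension Predictive Memory

We use Zador's theorem (Graf & Luschgy, 2000, Theorem 6.2). For a density $\varphi$ on Euclidean $n$-space with a finite moment of order above two, the optimal $K$-point distortion is asymptotic to
$$c_n\Big(\int\varphi^{n/(n+2)}\Big)^{(n+2)/n}K^{-2/n}.$$
Here $c_n>0$ is the infimum over $K$ of $K^{2/n}$ times the optimal distortion of the unit cube, and $c_1=1/12$.

Put $s=K^{-1/n}$, where $K$ is the number of states, and fix a small $\eta>0$. The Kalman prediction satisfies
$$Z_t=FZ_{t-1}+A\Gamma_\infty Y_t.$$
The excess risk at time $t$ is $\mathbb E|\varepsilon_t|^2$, where $\varepsilon_t=g_t(S_t)-Z_t$.

### D.1 Achievability

**Step 1 (the predictor).** Join an optimal $\lfloor(1-\eta)K\rfloor$-point codebook to the grid
$$\{j/(J-|j|):|j|<J\}^n,\qquad J=\lfloor(\eta K)^{1/n}/2\rfloor.$$
The grid contains $0$ and lies within $O(s)(1+|x|)^2$ of every $x$. Let $\pi(x)$ be the $H$-nearest codeword if $|x|\le s^{-1/4}$, and $0$ otherwise. Its error $\chi(x)=\pi(x)-x$ is $O(s)(1+|x|)^5$ everywhere. On that ball it is at most $1$ for large $K$.

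Store and output
$$\widehat Z_t=\pi(\widetilde Z_t),\qquad\widetilde Z_t=F\widehat Z_{t-1}+A\Gamma_\infty Y_t.$$
Unrolling to the last reset to $0$ bounds every moment of $\widetilde Z_t$, uniformly in $t$ and large $K$. Since $\varepsilon_t=F\varepsilon_{t-1}+\chi(\widetilde Z_t)$, both $\varepsilon_t/s$ and $\chi(\widetilde Z_t)/s$ have bounded fourth moments for large $t$.

**Step 2 (the risk).** The identity $|x|_H^2=|x|^2+|Fx|_H^2$ shows that the long-run excess is the long-run average of
$$\mathbb E|\chi(\widetilde Z_t)|_H^2+2\,\mathbb E\,(F\varepsilon_{t-1})^\top H\chi(\widetilde Z_t).\tag{19}$$
Given $Y_{<t}$, the vector $Z_t$ is Gaussian with a fixed nonsingular covariance. Also $\widetilde Z_t=Z_t+F\varepsilon_{t-1}$. The laws of $(\varepsilon_{t-1},\widetilde Z_t)$ and $(\varepsilon_{t-1},Z_t)$ are therefore within $O(s)$ in total variation. By the moment bounds, replacing $\widetilde Z_t$ with $Z_t$ changes each term of (19) by $o(s^2)$.

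The first term is then at most $(1+O(\eta))\mathcal D_K+o(s^2)$. Stability of $F$ gives $\mathbb E|\varepsilon_t|^2\le Cs^2$ for large $K$ and $t$, with $C$ independent of $\eta$.

**Step 3 (the cross term).** Write $\chi(Z_t)=\bar\chi+\chi^\circ$, where $\bar\chi=\mathbb E[\chi(Z_t)\mid\pi(Z_t)]$. The part $\chi^\circ$ is itself the error of a $K$-point quantizer. Orthogonality gives $\mathbb E|\bar\chi|_H^2\le O(\eta)s^2+o(s^2)$.

For Lipschitz $\psi$,
$$\mathbb E[\chi^\circ\psi(Z_t)]=\mathbb E\big[\chi^\circ(\psi(Z_t)-\psi(\pi(Z_t)))\big]=O(s^2).$$
Thus $\chi^\circ/s\to0$ weakly in $L^2$. The operator $\psi\mapsto\mathbb E[\psi(Z_t)\mid Y_{<t}]$ is compact by the Hermite expansion, since all canonical correlations are below one. Hence $\mathbb E[\chi^\circ\mid Y_{<t}]$ has $L^2$ norm $o(s)$.

The cross term in (19) is therefore $O(\sqrt\eta)s^2+o(s^2)$. Let $K\to\infty$ and then $\eta\to0$. □

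### D.2 Converse

For each $K$, let $\mathcal E$ be the optimal excess risk plus $s^3$, and take a predictor with excess below $\mathcal E$. By Section D.1, $\mathcal E=O(s^2)$.

**Step 1 (isolating one update).** Let $\Omega$ contain the entire hidden path and all the predictor's randomness. Let $\mathbb E_t$ denote conditioning on $(\Omega,N_{\le t})$. Fix $\ell\ge1$ and put
$$Ox=(F^jx)_{j<\ell},\qquad H_\ell=O^\top O,\qquad\phi_t=(\mathbb E_t\varepsilon_{t+j})_{j<\ell}.$$
The vector $\mathbb E_tg_{t+j}(S_{t+j})$ is a function of $(\Omega,S_t)$. The vector $\mathbb E_tZ_{t+j}-F^jZ_t$ is a function of $\Omega$. With $O^\dagger$ the pseudoinverse, it follows that
$$Z_t+O^\dagger\phi_t=z(\Omega,S_t)$$
for some function $z$. Put $Z'=Z_t+O^\dagger\mathbb E_{t-1}\phi_t$. Then $|z(\Omega,S_t)-Z'|_{H_\ell}\le|\phi_t-\mathbb E_{t-1}\phi_t|$.

Orthogonality of martingale increments gives
$$\sum_{t<\tau}\mathbb E|\phi_t-\mathbb E_{t-1}\phi_t|^2\le\sum_{t<\tau+\ell}\mathbb E|\varepsilon_t|^2.$$
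So some $t$ satisfies
$$\mathbb E|z(\Omega,S_t)-Z'|_{H_\ell}^2+\frac\eta\ell\sum_{j<\ell}\mathbb E|\varepsilon_{t+j}|^2\le(1+2\eta)\mathcal E.\tag{20}$$
At this time, $g_t(S_t)-Z_t$ and $Z'-Z_t$ tend to zero in $L^2$ as $K\to\infty$.

Given $(\Omega,N_{<t})$, the shift $Z'-Z_t$ is fixed and $Z_t$ is Gaussian with a fixed nonsingular covariance. Hence $(\Omega,Z')$ and $(\Omega,Z_t)$ are within $o(1)$ in total variation.

**Step 2 (local counting).** Use the Euclidean structure $H_\ell$, and fix finitely many disjoint cubes $C_i$ of side $h$. Let $\mathcal C_i(\Omega)$ consist of the points $z(\Omega,\sigma)$ for labels $\sigma$ with $g_t(\sigma)\in C_i$, together with a grid in $C_i$ of mesh $O(s)$. Choose the grids with at most $\eta K$ points in total. Then $|\mathcal C_i(\Omega)|\le K_i$, for deterministic $K_i$ with $\sum K_i\le(1+\eta)K$.

The function
$$\psi(\Omega,x)=\sum_i1_{C_i}(x)\operatorname{dist}(x,\mathcal C_i(\Omega))^2$$
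is uniformly $O(s^2)$. With probability $1-o(1)$, any cube containing $Z'$ also contains $g_t(S_t)$. So (20) and the total-variation bound give
$$(1+2\eta)\mathcal E\ge\mathbb E\psi(\Omega,Z_t)-o(s^2).$$

Given $\Omega$, the vector $Z_t$ is Gaussian with a fixed nonsingular covariance. Its conditional density therefore has a deterministic Lipschitz constant. The expected infimum of that density on $C_i$ is at least $p_i=(\sup_{C_i}\varphi-O(h))_+$, where $\varphi$ is the density of $Z_t$. The definition of $c_n$ and Hölder's inequality yield
$$\mathbb E\psi(\Omega,Z_t)\ge c_n\sum_ip_ih^{n+2}K_i^{-2/n}\ge\frac{c_n\big(\sum_ih^np_i^{n/(n+2)}\big)^{(n+2)/n}}{((1+\eta)K)^{2/n}}.$$
Let $K\to\infty$. Then let the cubes shrink and exhaust $\mathbb R^n$, let $\eta\to0$, and let $\ell\to\infty$, so that $H_\ell\to H$. Zador's theorem gives $\liminf\mathcal E/\mathcal D_K\ge1$. □
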